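\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\renewcommand{\P}{\mathcal P}
\renewcommand{\L}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\scP}{\mathscr P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three Feature Values Suffice:\\ A Characterization of Minimax-Learnable Predictors in Any Dimension}
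\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization and multi-distribution learning turn a set of distributions, an imprecise probability (IP), into a predictor by minimizing a worst-case risk. Bailie and Derr found necessary conditions for a rule to be of this kind and asked whether they are sufficient. We prove that they are for regular rules in supervised learning. Such a rule minimizes a worst-case risk if and only if it depends only on the convex hull of the IP, its level sets are closed under mixtures and unions, and every convex IP contains a distribution that decides the output. Predictions may have any dimension and labels may be continuous. The conditions mention no loss, entropy or ordering, and they do not even ask for elicitability on precise distributions. The loss they produce is unique up to scale and shift. The characterization holds as soon as the feature takes three values, and it is false for one or two.
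\end{abstract}

\section{Motivation: Which learning rules are minimax rules?}

A learner who is handed a set $\P$ of distributions of a feature $X$ and a label $Y$ commonly chooses the predictor
\begin{equation}\label{eq:minimax}
f(\P)=\argmin_{g}\ \sup_{P\in\P}\E_P[\ell(g(X),Y)].
\end{equation}
This is the objective of \emph{multi-distribution learning} \cite{HJZ22} and of \emph{distributionally robust optimization} \cite{KSW25}. Bailie and Derr \cite{BD25} view $f$ as a property of the \emph{imprecise probability} (IP) $\P$, and they call an IP-property \emph{elicitable} if it minimizes some worst-case risk. They derive necessary conditions and leave three questions open. Are the conditions sufficient? What should identifiability mean for an IP-property? Which losses elicit the same IP-property? The first question can be put as follows.
\begin{center}
\textbf{Can we tell from its level sets that a learning rule minimizes a worst-case risk?}
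\end{center}

The classical theory suggests that we cannot. For precise distributions, convexity of the level sets characterizes elicitability of regular \emph{real-valued} properties \cite{Lam19,SPWZ14}, but not of vector-valued ones \cite{FK15}. A predictor is a vector, with one prediction for each feature value.

We show that the answer is nevertheless yes. Consider a continuous rule which, when given a single distribution, reports a nowhere locally constant property of the conditional law of $Y$ at each feature value. If there are at least three feature values, then the conditions of \cite{BD25}, identifiability and elicitability are equivalent, and the eliciting loss is unique up to scale and shift (Theorem~\ref{thm:main}). This answers all three questions for such rules, whatever the dimension of the predictions. With one or two feature values there are counterexamples (Section~\ref{sec:sharp}).

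The reason for the number three is the following. The conditions attach to every predictor a half-space of directions in which the distribution may move without changing the output. This gives each predictor a loss, but only up to a scale and a shift of its own, and in general these cannot be aligned. A predictor, however, ignores the marginal law of $X$. Mass can therefore be moved between two feature values of unequal difficulty without leaving a level set. This exchange provides a common unit in which the losses at any third feature value can be compared.

\section{Related work}

The closest work is \cite{BD25}. Its sufficient condition (Proposition~3 there) starts from a Bayes pair, and thus from a loss. Our task is to construct the loss. The passage from a given loss to a distribution of maximal Bayes risk is due to Gr\"unwald and Dawid \cite{GD04}, and Lemma~\ref{lem:saddle} below is a case of their argument. Conditional versions appear in \cite{FT16,FW24,VFN24}. Fr\"ohlich and Williamson \cite{FW24} stress that the minimax forecast depends on the choice of loss. Our uniqueness statement shows that it determines the loss. Eliciting the IP itself is a different problem \cite{SSGKS25,SCM25}.

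Theorem~\ref{thm:main} has the same form as the characterizations of Lambert \cite{Lam19} and Steinwart et al.\ \cite{SPWZ14}, and our regularity assumptions are modelled on theirs. They obtain the loss by integrating an identification function along the real line, which is not possible in higher dimensions.

A second line of work axiomatizes maximum entropy \cite{SJ80,Csi91}. Csisz\'ar \cite{Csi91} shows that a regular rule for selecting a vector under linear constraints minimizes a sum of functions of single coordinates, provided it treats constraints on disjoint sets of coordinates separately. We follow his plan of first finding normal vectors and then aligning their scales. We assume no such separability for imprecise inputs, and we must recover an arbitrary multivariate concave function at each feature value. The latter is an integrability problem. For choice from convex sets, continuity and independence of irrelevant alternatives are known not to solve it beyond the plane \cite{PW91}. The gluing argument in Step~1 of Proposition~\ref{prop:loss} is of the kind familiar from additive utility theory, where three factors also play a special role \cite{Deb60}.

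Finally, Gilboa and Schmeidler derive a set of priors from one preference order \cite{GS89}, and a utility from a family of preference orders indexed by precise priors \cite{GS03}. Here the set of priors is given and varies, and only the chosen act is observed.

\section{Background: Predictors as IP-properties}

Let $\X$ be a finite set of feature values (see Corollary~\ref{cor:continuum} for a continuum), and let $(\Y,\mu)$ be a probability space of labels. Write $\C$ for the set of probability densities with respect to $\mu$ that are bounded away from zero and infinity. When $\Y$ is finite we take $\mu$ uniform, so that $\C$ is the interior of the simplex.

A \emph{profile} is a tuple $\eta\in\C^\X$ of conditional laws. Together with a strictly positive marginal $\pi$ on $\X$, it defines a distribution $\pi\otimes\eta$ on $\X\times\Y$, which we identify with $(\pi_x\eta_x)_x\in L^\infty(\mu)^\X$. These distributions form a convex set $\PP$.

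Our domain $\scP$ consists of the non-empty compact subsets of $\PP$ with finite-dimensional span. It carries the Hausdorff metric induced by total variation. It contains all finite sets and their convex hulls, and for finite $\Y$ it contains all non-empty compact subsets of $\PP$. We write $\co\P$ for the convex hull and $[P,Q]$ for a segment.

\begin{definition}[Regular rule]\label{def:regular}
For each $x\in\X$ let $\Gamma_x$ map $\C$ onto a metric space $\R_x$. Elements of $\R=\prod_x\R_x$ are called \emph{predictors}. A map $f:\scP\to\R$ is a \emph{regular rule} if
\begin{enumerate}
\item $f$ is continuous;
\item its precise restriction $\hat f(P)=f(\{P\})$ is given by $\hat f(\pi\otimes\eta)=\Gamma(\eta):=(\Gamma_x(\eta_x))_x$;
\item each $\Gamma_x$ is nowhere locally constant, in the following sense: there is a finite-dimensional space $F_0\subseteq L^\infty(\mu)$ containing the constants such that, for all $x$ and all $s\in\C$, the map $\Gamma_x$ is not constant on any neighbourhood of $s$ in $(s+F_0)\cap\C$.
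\end{enumerate}
\end{definition}

\begin{example}
For finite $\Y$, the third requirement says that no level set of $\Gamma_x$ has an interior point. It holds for class probability estimation, where $\Gamma_x(s)=s$. For $\Y=[0,1]$ with Lebesgue measure and $F_0=\operatorname{span}\{1,y\}$, it holds for the mean, for quantiles, and for every vector that contains one of these. The label may also include further covariates, in which case $\Gamma_x$ can be the parameter of a model fitted within stratum $x$. We do not assume that $\Gamma_x$ is elicitable.
\end{example}

\begin{definition}[Elicitable rule \cite{BD25}]
A rule $f$ is \emph{elicitable} if there is a loss $\Lambda:\R\times\X\times\Y\to\mathbb R$, $\mu$-integrable in its last argument, such that for every $\P\in\scP$ the predictor $f(\P)$ is the unique minimizer of $g\mapsto\sup_{P\in\P}\E_P[\Lambda(g,X,Y)]$.
\end{definition}

The loss may depend on the whole predictor, and it need not be convex or continuous. We compare elicitability with four conditions, required for all $\P,\Q\in\scP$ and $\alpha\in[0,1]$.
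\begin{itemize}
\item[(I)] $f(\P)=f(\co\P)$.
\item[(II)] If $f(\P)=f(\Q)=g$, then $f(\alpha\P+(1-\alpha)\Q)=g$.
\item[(III)] If $f(\P)=f(\Q)=g$, then $f(\P\cup\Q)=g$.
\item[(D)] Every convex $\P$ contains a \emph{decisive} distribution $P^*$, meaning that $f(\Q)=f(\P)$ for all convex $\Q$ with $P^*\in\Q\subseteq\P$.
\end{itemize}
Conditions (I)--(III) come from \cite[Proposition~1]{BD25}. We omit the fourth condition of that proposition, which asks that $\hat f$ be elicitable.

Condition (D) is what remains of \cite[Proposition~2]{BD25} once the loss is removed from its statement. That proposition identifies $f(\P)$ with the precise property of a distribution of maximal Bayes risk in $\P$, and such a distribution stays maximal in every subset that contains it. Note that a decisive distribution satisfies $\hat f(P^*)=f(\P)$.

\begin{definition}[Identifiable rule]\label{def:ident}
A rule $f$ is \emph{identifiable} if the level sets of $\hat f$ are convex and there are integrable functions $u_g:\X\times\Y\to\mathbb R$ such that, for all $\P\in\scP$ and $g\in\R$,
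\[
f(\P)=g\iff\text{some maximizer $P$ of $\E_P[u_g]$ over $\co\P$ has $\hat f(P)=g$.}
\]
\end{definition}

Like classical identifiability, this is a first-order condition. It tests one candidate $g$ and never compares $u_g$ with $u_h$.

\section{Characterizing elicitable rules}

\begin{theorem}\label{thm:main}
Let $|\X|\ge3$ and let $f$ be a regular rule. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $f$ is elicitable;
\item $f$ is identifiable;
\item $f$ satisfies (I), (II), (III) and (D).
\end{enumerate}
In that case $f$ is elicited by a loss of the form $\ell_x(g(x),y)$. Up to $\mu$-null sets, the losses that elicit $f$ are exactly $a\,\ell_x(g(x),y)+b$ with constants $a>0$ and $b\in\mathbb R$.
\end{theorem}

\begin{remark}
In particular, the minimizers determine the Bayes risk and the minimax value up to one common scale and shift. This is far from true in the precise theory. There, any function of $(x,y)$ may be added to the loss, and all strictly convex Bregman losses elicit the same mean \cite{Sav71,Gne11}.
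\end{remark}

\subsection{Finite-dimensional sections}

A \emph{section} is a finite-dimensional space $F$ with $F_0\subseteq F\subseteq L^\infty(\mu)$. Put $\C_F=\C\cap F$, $\PP_F=\PP\cap F^\X$ and $\R_F=\prod_x\Gamma_x(\C_F)$. Each $\Gamma_x$ is continuous and nowhere locally constant on $\C_F$. Every $\P\in\scP$ lies in some $\PP_F$.

Until Section~\ref{sec:proof} we fix a regular rule and a section. Unless stated otherwise, distributions, profiles and predictors belong to $\PP_F$, $\C_F^\X$ and $\R_F$, and identification is understood within the section. Readers interested only in finite $\Y$ can take $F=\mathbb R^\Y$.

The set $\PP_F$ is open and convex in its affine hull, whose space of directions we call $T$. An affine function $u$ on $\PP_F$ is a tuple $(u_x)_x$ of affine functions on $\C_F$, acting by
\[
\ip{u}{\pi\otimes\eta}=\sum_x\pi_x\ip{u_x}{\eta_x}.
\]
We extend these functions linearly to $F^\X$ and $F$. A subscript $-x$ omits the component $x$. We write $u\cong u'$, and call $u'$ a \emph{version} of $u$, if $u'=au+b$ with $a>0$ and $b\in\mathbb R$ common to all components. One non-constant component determines $a$ and $b$.

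We use two standard facts.
\begin{itemize}
\item[(F1)] If $w$ is non-constant and $\ip uv\le0$ for all $v$ in a dense subset of $\{v\in T:\ip wv<0\}$, then $u=\lambda w+c$ with $\lambda\ge0$.
\item[(F2)] A finite concave function on $\C_F$ is locally Lipschitz and differentiable almost everywhere. Its supporting affine functions at $s$ form the convex hull of the limits of its tangents at differentiability points $s_k\to s$. It is differentiable at $s$ exactly when there is only one of them. If it is differentiable everywhere, then its tangent varies continuously \cite[Theorems 10.4, 25.1, 25.5 and 25.6]{Roc70}.
\end{itemize}

Let $\L_g=\{P\in\PP_F:\hat f(P)=g\}$, and let $T_g\subseteq T$ be the space of directions of its affine hull.

\begin{lemma}[Level sets are thin]\label{lem:thin}
If $\L_g$ is convex, then $T_g$ has codimension at least $|\X|$ in $T$. If $(u_g)$ and $(u'_g)$ both identify $f$, then $u_g\cong u'_g$ for every $g$.
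\end{lemma}
\begin{proof}
Each set $\{s\in\C_F:\Gamma_x(s)=g(x)\}$ is convex with empty interior, so a non-constant affine function $V_x$ vanishes on it. The functionals $\pi\otimes\eta\mapsto\pi_x\ip{V_x}{\eta_x}$ vanish on $\L_g$. Varying one $\eta_x$ at a time shows that they are linearly independent on $T$.

For $P\in\L_g$, $v\in T\setminus T_g$ and small $t>0$, the segment $[P,P+tv]$ meets $\L_g$ only in $P$. Its value is therefore $g$ exactly when $\ip{u_g}v\le0$, and likewise for $u'_g$. Hence either both functions are constant, or neither is and (F1) applies.
\end{proof}

Call a family of affine functions $\ell_x(\theta)$ on $\C_F$, indexed by $x\in\X$ and $\theta\in\Gamma_x(\C_F)$, an \emph{admissible loss} if $s\mapsto\ell_x(\Gamma_x(s))$ is continuous and
\begin{equation}\label{eq:strict}
\ip{\ell_x(\Gamma_x(s))}{s}<\ip{\ell_x(\theta)}{s}\qquad\text{whenever }\theta\ne\Gamma_x(s).
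\end{equation}
We write $\ell(g)=(\ell_x(g(x)))_x$. The Bayes risk is $H(P)=\ip{\ell(\hat f(P))}P$.

\begin{lemma}[Saddle points, cf.\ \cite{GD04}]\label{lem:saddle}
For an admissible loss $\ell$, the worst-case risk over any $\P$ has a unique minimizer $f_\ell(\P)\in\R_F$. The rule $f_\ell$ is continuous and is identified by $(\ell(g))_g$. Moreover, $f_\ell(\P)=\hat f(P^*)$ for every maximizer $P^*$ of $H$ over $\co\P$.
\end{lemma}
\begin{proof}
Suppose that $P\in\L_g$ maximizes $\ell(g)$ over $\co\P$. Then every $h\ne g$ has worst-case risk at least $\ip{\ell(h)}P>\ip{\ell(g)}P$, so $g$ is the unique minimizer.

Such a pair exists. Let $P^*$ maximize the continuous function $H$ over $\co\P$. For $Q\in\co\P$ and $0<t\le1$ put $P_t=P^*+t(Q-P^*)$ and $g_t=\hat f(P_t)$. Then
\[
\ip{\ell(g_t)}{P_t}=H(P_t)\le H(P^*)\le\ip{\ell(g_t)}{P^*},
\]
so $\ip{\ell(g_t)}{Q-P^*}\le0$. Letting $t\to0$ shows that $P^*$ maximizes $\ell(\hat f(P^*))$.

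The sets $\L_g$ are convex by \eqref{eq:strict}. Finally, if $\P_k\to\P$, then every limit point of maximizers of $H$ over $\co\P_k$ maximizes $H$ over $\co\P$. This gives continuity.
\end{proof}

\subsection{Necessity of the conditions and uniqueness of the loss}

\begin{prop}\label{prop:necessary}
Let $|\X|\ge2$. Every loss that elicits $f$ restricts to an admissible loss on the section, and it identifies $f$ there.
\end{prop}
\begin{proof}
Let $\Lambda$ elicit $f$, and regard $\Lambda(g)=(\Lambda_x(g))_x$ as an affine function. Put $H_x(s)=\inf_{h\in\R_F}\ip{\Lambda_x(h)}s$. The predictor $\Gamma(\eta)$ minimizes the risk under $\pi\otimes\eta$ for every $\pi$. Letting $\pi$ concentrate on $x$, we see that $H_x$ is finite and concave, and that $\Lambda_x(\Gamma(\eta))$ supports it at $\eta_x$. If $H_x$ is differentiable at $\eta_x$, then $\Lambda_x(\Gamma(\eta))$ is thus the tangent $t_x(\eta_x)$.

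No $H_x$ is constant. Otherwise, take a profile of differentiability points and change $\eta_x$ so that $\Gamma_x(\eta_x)$ changes. Two different predictors would then have the same loss, contradicting uniqueness of the minimizer.

We show that $H_x$ is differentiable at any given $s$. Choose a profile with $\eta_x=s$ whose other entries are differentiability points with non-constant tangents. Put $P=\pi\otimes\eta$ and $g=\Gamma(\eta)$. Let $s_k\to s$ be differentiability points with $t_x(s_k)\to w_x$. Replacing $s$ by $s_k$ gives $P_k\to P$ and predictors $g_k\to g$ with
\[
\Lambda(g_k)\to w:=(w_x,\Lambda_{-x}(g)).
\]
Continuity of $H_x$ gives $\ip wP=\ip{\Lambda(g)}P$.

Take a small $v\in T$ with $\ip wv<0$. For large $k$, the worst-case risk of $g_k$ over $\{P_k,P_k+v\}$ is the Bayes risk of $P_k$, so $f(\{P_k,P_k+v\})=g_k$. By continuity, $f(\{P,P+v\})=g$. Therefore
\[
\ip{\Lambda(g)}{P+v}\le\lim_k\max\{\ip{\Lambda(g_k)}P,\ip{\Lambda(g_k)}{P+v}\}=\ip wP=\ip{\Lambda(g)}P.
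\]
By (F1), $\Lambda(g)=\lambda w+c$. The components other than $x$ force $\lambda=1$ and $c=0$. So all limits $w_x$ equal $\Lambda_x(g)$, and $H_x$ is differentiable at $s$ by (F2).

It follows that $\Lambda_x(\Gamma(\eta))=t_x(\eta_x)$ for every profile. This is continuous in $\eta_x$, and it depends on $\eta$ only through $\Gamma_x(\eta_x)$. Uniqueness of the minimizer on singletons gives \eqref{eq:strict}, so the loss is admissible.

Given $\P$, Lemma~\ref{lem:saddle} supplies $g$ and a $P\in\L_g$ that maximizes $\Lambda(g)$ over $\co\P$. Since $g$ minimizes the risk under $P$ over all of $\R$, it also minimizes the worst-case risk over all of $\R$. Thus $f$ agrees on the section with the rule of Lemma~\ref{lem:saddle}.
\end{proof}

\begin{prop}\label{prop:unique}
Let $|\X|\ge2$. If admissible losses $\ell$ and $\ell'$ both identify $f$, then $\ell'=a\ell+b$ for constants $a>0$ and $b$.
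\end{prop}
\begin{proof}
By Lemma~\ref{lem:thin}, $\ell'(g)\cong\ell(g)$ for each $g$. By \eqref{eq:strict}, $\ell_x(\theta)$ is constant for at most one $\theta$. Choose $\bar g$ such that all components of $\ell(\bar g)$ are non-constant, and rescale and shift $\ell'$ so that $\ell'(\bar g)=\ell(\bar g)$. If $g$ differs from $\bar g$ only at $x$, then the other components force $\ell'(g)=\ell(g)$. Hence $\ell'_x=\ell_x$.
\end{proof}

\subsection{Sufficiency, first part: From level sets to half-spaces}

In this subsection and the next, $f$ satisfies (I), (II), (III) and (D). By (II), each $\L_g$ is convex. We begin with IPs generated by two distributions.

\begin{lemma}[Segments]\label{lem:segments}
Let $P\in\L_g$ and $v\in T\setminus T_g$. The equality $f([P,P+tv])=g$ holds either for all $t>0$ with $P+tv\in\PP_F$, or for none. It holds for at least one of the directions $v$ and $-v$.
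\end{lemma}
\begin{proof}
We first prove an extension principle: \emph{if $f([A,B])=h$, $B\in[A,B']$, and $[B,B']$ misses $\L_h$, then $f([A,B'])=h$.}

By continuity, there is a point $B_0\in[B,B']$ closest to $B'$ with $f([A,B_0])=h$. Suppose $B_0\neq B'$, and let $B_k\in(B_0,B']$ tend to $B_0$. A decisive point $P_k$ of $[A,B_k]$ cannot lie in $[A,B_0]$, because the two segments have different values. Hence $P_k\to B_0$, and
\[
\hat f(B_0)=\lim_k\hat f(P_k)=\lim_kf([A,B_k])=h.
\]
This contradicts $B_0\notin\L_h$ and proves the principle.

The line through $P$ in direction $v$ meets $\L_g$ only in $P$. If $f([P,P+tv])=g$, then $P$ is therefore decisive, and all shorter segments starting at $P$ have value $g$. Longer ones have value $g$ by the extension principle.

Now suppose that $h=f([P,P+tv])$ and $h'=f([P-tv,P])$ both differ from $g$. The convex set $\L_h$ contains a point of $(P,P+tv]$ but not $P$, so it misses $[P-tv,P]$. The extension principle gives $f([P-tv,P+tv])=h$. By symmetry, this value is also $h'$. But $\L_{h'}$ does meet $[P-tv,P]$, a contradiction.
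\end{proof}

\begin{prop}\label{prop:half}
Let $|\X|\ge2$. There are affine functions $u_g$ such that the following hold for all $g$ and all $P\in\L_g$.
\begin{enumerate}[label=(\roman*)]
\item If $Q-P\notin T_g$ and $f([P,Q])=g$, then $\ip{u_g}{Q-P}\le0$.
\item If $P\in\co\P$ maximizes $u_g$ over $\co\P$, then $f(\P)=g$.
\item If $P_k\to P$, and versions $w_k$ of $u_{\hat f(P_k)}$ converge to a non-constant $w$, then $u_g=\lambda w+c$ with $\lambda\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $N_P$ be the set of $v\in T\setminus T_g$ for which the equality in Lemma~\ref{lem:segments} holds. It is a cone, it is closed in $T\setminus T_g$ by continuity, and $N_P\cup(-N_P)=T\setminus T_g$.

Let $v,v'\in N_P$ be linearly independent modulo $T_g$. By (III) and (I), the triangle $\co\{P,P+tv,P+tv'\}$ has value $g$ for small $t>0$. It meets $\L_g$ only in $P$, so $P$ is decisive. Hence $v+v'\in N_P$.

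If instead $v,v'\in N_P$ are dependent modulo $T_g$, choose $e\in N_P$ independent of $v$ modulo $T_g$. This is possible because $T_g$ has codimension at least two. Applying the previous case twice gives $(v+\varepsilon e)+v'\in N_P$ for every $\varepsilon>0$.

The closure $\overline{N_P}$ is therefore a convex cone, and together with its negative it covers $T$. Such a cone is a closed half-space or all of $T$.

The cone does not depend on $P\in\L_g$. Let $v\in N_P$ and $P'\in\L_g$. Mixing $[P,P+tv]$ with $\{P'\}$ as in (II) gives $v\in N_{\alpha P+(1-\alpha)P'}$ for $0<\alpha\le1$. By Lemma~\ref{lem:segments}, we can use segments of one fixed small length as $\alpha\to0$, and continuity gives $v\in N_{P'}$.

So we may choose $u_g$, possibly constant, with $\overline{N_P}=\{v\in T:\ip{u_g}v\le0\}$ for all $P\in\L_g$. This proves (i).

In (ii), continuity gives $f([P,Q])=g$ for every $Q\in\co\P$. Finite unions of these segments have value $g$ by (III), and they approximate $\co\P$. Now use continuity and (I).

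For (iii), take a small $v\in T\setminus T_g$ with $\ip wv<0$. By (ii), $f([P_k,P_k+v])=\hat f(P_k)$ for large $k$. Hence $f([P,P+v])=g$, and (i) gives $\ip{u_g}v\le0$. Now apply (F1).
\end{proof}

\subsection{Sufficiency, second part: From half-spaces to a loss}

Now let $|\X|\ge3$. The segment $[P,Q]$ has only one value, so Proposition~\ref{prop:half}(ii) implies
\begin{equation}\label{eq:conflict}
\ip{u_g}{Q-P}>0\quad\text{or}\quad\ip{u_h}{P-Q}>0\qquad\text{for all }g\ne h,\ P\in\L_g,\ Q\in\L_h.
\end{equation}
In particular, at most one $u_g$ is constant. Normalize all the others to vanish at one fixed distribution and to have norm one. Write $u^\eta=u_{\Gamma(\eta)}$.

The profiles with non-constant $u^\eta$ form an open dense set $O$, since we remove at most one level set of $\Gamma$. The map $\eta\mapsto u^\eta$ is continuous on $O$. Indeed, if $\eta^k\to\eta$ in $O$, then Proposition~\ref{prop:half}(iii) and the normalization show that every limit point of $u^{\eta^k}$ equals $u^\eta$.

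Call a profile $\eta$ \emph{generic} if every component $u^\eta_x$ is non-constant and the numbers $\ip{u^\eta_x}{\eta_x}$, $x\in\X$, are distinct. These numbers will become the conditional Bayes risks.

\begin{lemma}\label{lem:generic}
The set $G$ of generic profiles is open and dense.
\end{lemma}
\begin{proof}
Each of the finitely many requirements defines an open subset of $O$. We show that none of them fails throughout a non-empty open set $U\subseteq O$.

Suppose that $u^\eta_x$ is constant for every $\eta\in U$. Choose $\eta,\eta'\in U$ that differ only at $x$ and have $\Gamma_x(\eta_x)\ne\Gamma_x(\eta'_x)$. For $P=\pi\otimes\eta$ and $Q=\pi\otimes\eta'$, both quantities in \eqref{eq:conflict} vanish, which is impossible.

Suppose next that $\ip{u^\eta_i}{\eta_i}=\ip{u^\eta_j}{\eta_j}$ on $U$, where $i\neq j$. By the previous paragraph, there are $\eta\in U$ and directions $v,v'$ in $\C_F$ with
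\[
\ip{u^\eta_i}v>0>\ip{u^\eta_j}{v'}.
\]
Obtain $\eta'$ by adding $\varepsilon v$ to $\eta_i$ and $\varepsilon v'$ to $\eta_j$. For small $\varepsilon>0$ we have $\eta'\in U$ and $\ip{u^{\eta'}_i}v>0$. Put $P=\pi\otimes\eta$ and $Q=\pi'\otimes\eta'$. As $\pi$ concentrates on $i$ and $\pi'$ on $j$,
\[
\ip{u^\eta}{Q-P}\to\varepsilon\ip{u^\eta_j}{v'}<0,\qquad
\ip{u^{\eta'}}{P-Q}\to-\varepsilon\ip{u^{\eta'}_i}v<0.
\]
If $\Gamma(\eta)\ne\Gamma(\eta')$, this contradicts \eqref{eq:conflict}. Otherwise $u^\eta=u^{\eta'}$, and the two quantities cannot both be negative.
\end{proof}

The next lemma is the centre of the proof. It derives both separability and the optimality of truthful reports from \eqref{eq:conflict}.

\begin{lemma}[Two feature values calibrate a third]\label{lem:anchor}
Let $\eta,\eta'\in G$ differ only at $x$. Then $u^\eta_{-x}\cong u^{\eta'}_{-x}$. If versions $w$ of $u^\eta$ and $w'$ of $u^{\eta'}$ satisfy $w_{-x}=w'_{-x}$, then $\ip{w_x}{\eta_x}\le\ip{w'_x}{\eta_x}$.
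\end{lemma}
\begin{proof}
We first show that for \emph{any} two profiles $\eta,\eta'$ there are $\alpha,\beta\ge0$ with $\alpha+\beta=1$, and $c\in\mathbb R$, such that
\begin{equation}\label{eq:pair}
\ip{\alpha u^\eta_i-\beta u^{\eta'}_i}{\eta_i}\le c\le\ip{\alpha u^\eta_i-\beta u^{\eta'}_i}{\eta'_i}\qquad\text{for all }i\in\X.
\end{equation}
If $\Gamma(\eta)=\Gamma(\eta')$, take $\alpha=\beta$ and $c=0$. Otherwise let $P=\pi\otimes\eta$ and $Q=\pi'\otimes\eta'$. As $\pi$ and $\pi'$ vary, the pairs $(\ip{u^\eta}{Q-P},\ip{u^{\eta'}}{P-Q})$ form a convex subset of $\mathbb R^2$. By \eqref{eq:conflict}, it misses $(-\infty,0]^2$. Separation gives $\alpha,\beta$ with
\[
\ip{\alpha u^\eta-\beta u^{\eta'}}P\le\ip{\alpha u^\eta-\beta u^{\eta'}}Q\qquad\text{for all }\pi,\pi'.
\]
Letting the two marginals concentrate on single feature values gives \eqref{eq:pair}.

Now let $\eta,\eta'$ be as in the statement. For $i\ne x$, both inequalities in \eqref{eq:pair} are equalities. There are at least two such indices $i,j$, and subtracting their equations yields
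\[
\alpha\big(\ip{u^\eta_i}{\eta_i}-\ip{u^\eta_j}{\eta_j}\big)=\beta\big(\ip{u^{\eta'}_i}{\eta_i}-\ip{u^{\eta'}_j}{\eta_j}\big).
\]
Both brackets are non-zero by genericity. Hence $\alpha,\beta>0$, and the triple $(\alpha,\beta,c)$ is unique.

Fix $i\ne x$ and a direction $v$ in $\C_F$. Obtain $\eta^\varepsilon$ from $\eta'$ by adding $\varepsilon v$ at $i$, where $\varepsilon>0$. Let $(\alpha_\varepsilon,\beta_\varepsilon,c_\varepsilon)$ satisfy \eqref{eq:pair} for $\eta$ and $\eta^\varepsilon$. The two inequalities at $i$ give
\[
\ip{\alpha_\varepsilon u^\eta_i-\beta_\varepsilon u^{\eta^\varepsilon}_i}v\ge0.
\]
As $\varepsilon\to0$, we have $u^{\eta^\varepsilon}\to u^{\eta'}$ and the triples stay bounded. Their limit points satisfy \eqref{eq:pair} for $\eta$ and $\eta'$, so the triples converge to $(\alpha,\beta,c)$. Thus $\ip{\alpha u^\eta_i-\beta u^{\eta'}_i}v\ge0$ for every direction $v$, and $\alpha u^\eta_i-\beta u^{\eta'}_i$ is the constant $c$.

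The versions $\alpha u^\eta$ and $\beta u^{\eta'}+c$ therefore agree off $x$. For them, the asserted inequality is the left half of \eqref{eq:pair} at $x$. Any other two versions that agree off $x$ arise from these by a common rescaling and shift.
\end{proof}

\begin{prop}\label{prop:loss}
There is an admissible loss that identifies $f$ on the section.
\end{prop}
\begin{proof}
\emph{Step 1: Aligning the scales on a dense set.} For an open dense subset of a product of two separable metric spaces, the slices through all points outside a meagre set are dense (Kuratowski--Ulam, \cite[Theorem 8.41]{Kec95}). By Baire's theorem, we can thus choose $\bar\eta\in G$ such that, for every $S\subseteq\X$, the open set
\[
\{\eta:\eta^S\in G\},\qquad\text{where }\eta^S:=(\eta_S,\bar\eta_{\X\setminus S}),
\]
is dense. Let $D$ be the intersection of these sets. Put $\bar u=u^{\bar\eta}$ and $D_x=\{s:(s,\bar\eta_{-x})\in G\}$. The sets $D$ and $D_x$ are open and dense.

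For $s\in D_x$, Lemma~\ref{lem:anchor} shows that $u^{(s,\bar\eta_{-x})}$ has exactly one version that agrees with $\bar u$ off $x$. Call its $x$-component $m_x(s)$, so that $m_x(\bar\eta_x)=\bar u_x$. We claim that
\begin{equation}\label{eq:sep}
u^\eta\cong m(\eta):=(m_x(\eta_x))_x\qquad\text{for all }\eta\in D.
\end{equation}
We prove $u^{\eta^S}\cong m(\eta^S)$ by induction on $|S|$. For $|S|\le1$ this is the definition. Otherwise take distinct $i,j\in S$. By Lemma~\ref{lem:anchor} and the induction hypothesis for $S\setminus\{i\}$, one version of $u^{\eta^S}$ agrees with $m(\eta^S)$ off $i$. Likewise, one version agrees with it off $j$. These two versions share a non-constant component at a third feature value, so they coincide. This proves \eqref{eq:sep}.

\emph{Step 2: Defining the loss.} By Lemma~\ref{lem:anchor}, $\ip{m_x(s)}s\le\ip{m_x(s')}s$ for $s,s'\in D_x$. The concave function
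\[
H_x(s)=\inf_{s'\in D_x}\ip{m_x(s')}s
\]
is therefore finite on $D_x$, and hence on $\co D_x=\C_F$. The function $m_x(s)$ supports it at $s\in D_x$. By (F2), $m_x$ is bounded near every point of $\C_F$.

Fix $x$, and fix $i,j\ne x$ with $\ip{\bar u_i}{\bar\eta_i}<\ip{\bar u_j}{\bar\eta_j}$. Let $s\in\C_F$, and let $w$ be a limit of $m_x(s_k)$ with $s_k\in D_x$ and $s_k\to s$. Proposition~\ref{prop:half}(iii) gives
\[
u^{(s,\bar\eta_{-x})}=\lambda\,(w,\bar u_{-x})+c,\qquad\lambda\ge0.
\]
Suppose that $\lambda=0$. Choose $s'\in D_x$ with $\Gamma_x(s')\ne\Gamma_x(s)$. Let $P=\pi\otimes(s,\bar\eta_{-x})$ with $\pi$ nearly concentrated on $i$, and let $Q=\pi'\otimes(s',\bar\eta_{-x})$ with $\pi'$ nearly concentrated on $j$. The first quantity in \eqref{eq:conflict} is then zero and the second is negative. So $\lambda>0$.

Thus $w$ is the $x$-component of the unique version of $u^{(s,\bar\eta_{-x})}$ that agrees with $\bar u$ off $x$. It does not depend on the sequence $(s_k)$, and it depends on $s$ only through $\theta=\Gamma_x(s)$. We define $\ell_x(\theta)=w$.

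The map $s\mapsto\ell_x(\Gamma_x(s))$ is at every point the limit of $m_x$ along the dense set $D_x$. It is therefore continuous, and its value at $s$ supports $H_x$ at $s$. By (F2), $H_x$ is differentiable.

\emph{Step 3: The loss is admissible.} Suppose that \eqref{eq:strict} fails for some $s$ and some $\theta=\Gamma_x(s')\ne\Gamma_x(s)$. Then $\ell_x(\theta)$ supports $H_x$ at $s$, so it equals $\ell_x(\Gamma_x(s))$. Hence $u^{(s,\bar\eta_{-x})}$ and $u^{(s',\bar\eta_{-x})}$ have the common version $u=(\ell_x(\theta),\bar u_{-x})$.

For either profile, varying the marginal makes $u$ take every value strictly between $\ip{\bar u_i}{\bar\eta_i}$ and $\ip{\bar u_j}{\bar\eta_j}$. So there are $P$ and $Q$ with these two profiles and with $\ip uP=\ip uQ$. This contradicts \eqref{eq:conflict}.

\emph{Step 4: The loss identifies $f$.} We show that for every $g$,
\begin{equation}\label{eq:final}
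u_g=\lambda_g\,\ell(g)+c_g\qquad\text{with }\lambda_g\ge0.
\end{equation}
If $\ell(g)$ is non-constant, approximate a profile in $\Gamma^{-1}(g)$ from within $D$, and use \eqref{eq:sep} with Proposition~\ref{prop:half}(iii).

Suppose that $\ell(g)$ is constant. By \eqref{eq:strict}, this happens for no other predictor. Take $P\in\L_g$ and a small $v\in T\setminus T_g$. For $0<t<1$, the predictor $g_t=\hat f(P+tv)$ differs from $g$, and
\[
\ip{\ell(g_t)}{P+tv}\le\ip{\ell(g)}{P+tv}=\ip{\ell(g)}P\le\ip{\ell(g_t)}P.
\]
Hence $\ip{u_{g_t}}v\le0$, and so $f([P+tv,P+v])=g_t$. Letting $t\to0$ gives $f([P,P+v])=g$, and Proposition~\ref{prop:half}(i) gives $\ip{u_g}v\le0$. Since $v$ was arbitrary, $u_g$ is constant. This proves \eqref{eq:final}.

Finally, let $g=f_\ell(\P)$. By Lemma~\ref{lem:saddle}, some $P\in\L_g$ maximizes $\ell(g)$ over $\co\P$. By \eqref{eq:final} it also maximizes $u_g$, so $f(\P)=g$ by Proposition~\ref{prop:half}(ii). Thus $f=f_\ell$ on the section.
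\end{proof}

\subsection{Completing the proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies (b).} The level sets of $\hat f$ are convex because $\hat f$ is elicitable. Given $\P$ and $g$, apply Proposition~\ref{prop:necessary} to a section with $\P\subseteq\PP_F$ and $g\in\R_F$.

\emph{(b) implies (c).} Condition (I) is immediate. Let $f(\P)=f(\Q)=g$, and let $P\in\co\P$ and $Q\in\co\Q$ be maximizers as in Definition~\ref{def:ident}. Then $\alpha P+(1-\alpha)Q$ is such a maximizer for $\alpha\P+(1-\alpha)\Q$. One of $P$ and $Q$ is such a maximizer for $\P\cup\Q$. And $P$ is decisive for $\co\P$.

\emph{(c) implies (a).} Proposition~\ref{prop:loss} gives an admissible loss $\ell^F$ that identifies $f$ on each section $F$. For finite $\Y$, Lemma~\ref{lem:saddle} completes the argument.

In general, the restriction of $\ell^F$ to a smaller section is admissible and identifies $f$ there. By Proposition~\ref{prop:unique}, we can normalize every $\ell^F$ so that it extends $\ell^{F_0}$. The same proposition then shows that $\ell^{F'}$ extends $\ell^F$ whenever $F\subseteq F'$. We obtain linear functionals $\ell_x(\theta)$ on $L^\infty(\mu)$ for all $\theta\in\R_x$. Any IP and any competing predictor belong to a common section, so $f(\P)$ is the unique minimizer of the resulting worst-case risk over $\R$.

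It remains to represent these functionals by integrable functions. Fix $g$, and let $(v_k)$ be bounded in $L^\infty(\mu)^\X$ and tend to zero in $L^1$. We claim that $\ip{\ell(g)}{v_k}\to0$.

Fix $P$ with $\hat f(P)=g$ and with density at least $\delta>0$. By subtracting vanishing multiples of $P$, we may assume that each $v_k$ has total mass zero. If the claim fails, then after passing to a subsequence and multiplying by a constant we have $\|v_k\|_\infty\le\delta/3$ and $\ip{\ell(g)}{v_k}\le-c<0$. In a section containing $P$ and $v_1$, choose $v\in T\setminus T_g$ with $\|v\|_\infty\le\delta/3$ and $0<\ip{\ell(g)}v<c$. Then $f([P,P+v+v_k])=g$ for all $k$, whereas $f([P,P+v])\ne g$. This contradicts continuity and proves the claim.

By the claim, $A\mapsto\ip{\ell_x(\theta)}{\mathbf 1_A}$ is a finite signed measure that is absolutely continuous with respect to $\mu$. Its density $\ell_x(\theta,\cdot)$ represents the functional on simple functions and, by the claim again, on all of $L^\infty(\mu)$. So $\ell_x(g(x),y)$ elicits $f$.

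\emph{Uniqueness.} Let $\Lambda$ elicit $f$. By Propositions~\ref{prop:necessary} and~\ref{prop:unique}, $\Lambda=a_F\ell+b_F$ on each section. Restricting to $F_0$ shows that the constants do not depend on $F$. So $\Lambda(g,x,\cdot)$ and $a\,\ell_x(g(x),\cdot)+b$ have the same integral against every bounded function, and they agree almost everywhere. Conversely, rescaling and shifting do not change the minimizers.
\end{proof}

\section{Limits and consequences of the characterization}

\subsection{Three feature values are needed}\label{sec:sharp}

The first two examples are regular and identifiable, and so they satisfy (I), (II), (III) and (D). Their precise restrictions are even elicitable. The rules themselves are not.

\begin{example}[One feature value]
Let $\Y=\{1,2,3\}$ and $f(\P)=\max_{P\in\P}P(Y=1\mid Y\ne3)$. This rule is identified by $u_\theta=\mathbf 1_{\{1\}}-\theta\mathbf 1_{\{1,2\}}$.

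Suppose that $\Lambda$ elicits it. If $P\in\L_\theta$ and $\ip{\Lambda(\theta)}{Q-P}\le0$, then $f(\{P,Q\})=\theta$, and so $\ip{u_\theta}{Q-P}\le0$. Hence $\Lambda(\theta)$ is non-constant, and (F1) gives $\Lambda(\theta)=a_\theta u_\theta+b_\theta$ with $a_\theta>0$. Optimality on $\L_\theta$ now reads
\[
b_\theta\le a_{\theta'}\ip{u_{\theta'}}P+b_{\theta'}\qquad\text{for all }\theta'\text{ and all }P\in\L_\theta.
\]
Letting $P$ approach the point mass at $3$ shows that all $b_\theta$ are equal. Then $\ip{u_{\theta'}}P\ge0$ for all $\theta'$ and $P$, which is false.
\end{example}

\begin{example}[Two feature values]
Let $\X=\{1,2\}$ and $\Y=\{0,1\}$, and let $\Gamma_x$ be the probability of the label $1$. For $\kappa\in[1,2]$, let $f^\kappa$ be the rule elicited by the admissible loss
\[
\ell^\kappa(\theta,y)=(\theta-y)^2+\kappa y=\theta^2+(1+\kappa-2\theta)y,\qquad0<\theta<1.
\]
For a constant predictor $g=(\theta,\theta)$, the loss $\ell^\kappa(g)$ is an increasing affine function of $y$. By Lemma~\ref{lem:saddle}, whether $f^\kappa(\P)=(\theta,\theta)$ therefore does not depend on $\kappa$. The continuity argument of that lemma also shows that $f^\kappa(\P)$ is continuous in $\kappa$. Hence the sign of $f^\kappa(\P)(1)-f^\kappa(\P)(2)$ does not depend on $\kappa$.

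Put $f=f^1$ where this sign is non-negative, and $f=f^2$ where it is non-positive. The two definitions agree on the overlap, so $f$ is continuous. It is identified by $\ell^1(g)$ for $g(1)\ge g(2)$ and by $\ell^2(g)$ for $g(1)\le g(2)$.

Suppose that $f$ is elicitable. By Proposition~\ref{prop:necessary}, it is identified by an admissible loss $\ell$. Put
\[
r(\theta,\theta')=\frac{\ell_1(\theta,1)-\ell_1(\theta,0)}{\ell_2(\theta',1)-\ell_2(\theta',0)}.
\]
By Lemma~\ref{lem:thin}, this equals $(2-2\theta)/(2-2\theta')$ for $\theta\ge\theta'$ and $(3-2\theta)/(3-2\theta')$ for $\theta\le\theta'$. Its form as a quotient requires $r(\theta,\theta')\,r(\theta',\theta)=r(\theta,\theta)\,r(\theta',\theta')=1$. But $r(\frac12,\frac14)\,r(\frac14,\frac12)=\frac56$.
\end{example}

\begin{example}[Condition (D) cannot be dropped]
Let $|\X|\ge3$ and $\Y=\{0,1\}$. Consider the upper conditional probability $f(\P)(x)=\max_{P\in\P}P(Y=1\mid X=x)$. This is a regular rule, and
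\[
f(\P)=g\iff\max_{P\in\P}\E_P[\mathbf 1\{X=x\}(Y-g(x))]=0\ \text{ for all }x.
\]
So (I)--(III) hold. Now take $P$ and $Q$ with the same marginal, and with conditional probabilities $(0.8,0.2)$ and $(0.2,0.8)$ at the first two feature values. The rule reports $(0.8,0.8)$ there for $[P,Q]$. No member of the segment has these conditional probabilities, so (D) fails and the rule is not elicitable.
\end{example}

\subsection{Some consequences}

A rule that ignores the names of the feature values has exactly the form \eqref{eq:minimax}.

\begin{corollary}\label{cor:sym}
Suppose that the equivalent statements of Theorem~\ref{thm:main} hold, that all $\Gamma_x$ are equal, and that $f$ commutes with permutations of $\X$. Then $\ell_x$ does not depend on $x$.
\end{corollary}
\begin{proof}
For a transposition $\tau$, the loss $(\ell_{\tau(x)})_x$ also elicits $f$. Hence $\ell_{\tau(x)}=a\ell_x+b$ for all $x$. A feature value fixed by $\tau$ forces $a=1$ and $b=0$.
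\end{proof}

For probability forecasts, we obtain an axiomatization of the principle of maximum generalized conditional entropy used in \cite{FT16,FW24,VFN24}.

\begin{corollary}
Let $\Y$ be finite with at least two elements, let $|\X|\ge3$, and let $\Gamma_x(s)=s$. A regular rule satisfies (I), (II), (III) and (D) and commutes with permutations of $\X$ if and only if there is a differentiable, strictly concave $H$ on $\C$ such that $f(\P)$ is the profile of a maximizer of $\sum_x\pi_xH(\eta_x)$ over $\co\P$. The rule determines $H$ up to scale and shift.
\end{corollary}
\begin{proof}
For this $\Gamma$, the admissible losses that do not depend on $x$ are exactly the families of tangents of such functions $H$. Apply Theorem~\ref{thm:main}, Corollary~\ref{cor:sym} and Lemma~\ref{lem:saddle}.
\end{proof}

Since we never assumed that $\hat f$ is elicitable, the theorem also says something about precise properties of any dimension. Convex level sets are not enough for them \cite{FK15}, but a consistent extension to IPs is.

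\begin{corollary}
Let $\Y$ be finite, and let $\gamma$ be a continuous, nowhere locally constant map from $\C$ onto a metric space. Then $\gamma$ is elicited by a loss $\ell$ with $s\mapsto\ell(\gamma(s),\cdot)$ continuous if and only if, for $|\X|=3$, some regular rule with $\Gamma_x=\gamma$ satisfies (I), (II), (III) and (D).
\end{corollary}
\begin{proof}
Such a loss is admissible, and Lemma~\ref{lem:saddle} provides an identifiable regular rule. Conversely, any component of the loss in Proposition~\ref{prop:loss} elicits $\gamma$.
\end{proof}

Finally, uniqueness of the loss lets us pass to a continuum of feature values.

\begin{corollary}\label{cor:continuum}
Let $\X=[0,1)$ with Lebesgue measure, and let $\Y$ be finite. Define $\scP$ as before, from the joint densities that are bounded away from zero and infinity. Regard predictors as measurable functions up to null sets, with convergence in measure. Suppose that $f$ is continuous, commutes with measure-preserving bijections of $\X$, and has $\hat f(P)(x)=\gamma(P(\cdot\mid x))$ for a continuous, nowhere locally constant $\gamma$. If $f$ satisfies (I), (II), (III) and (D), then \eqref{eq:minimax} holds for some loss $\ell$, with the minimum taken over predictors whose loss is integrable.
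\end{corollary}
\begin{proof}
Let $A_k$ average densities over the $2^k$ dyadic intervals, where $k\ge2$. By (I) and (D), an IP in the range of $A_k$ is sent to a predictor that is constant on these intervals. Corollary~\ref{cor:sym} gives a loss $\ell^k$ for this restriction of $f$. Each $\ell^k$ also elicits the restriction for $k=2$, so by uniqueness we may take all $\ell^k$ equal to one loss $\ell$.

Fix $\P$. Since it is finite-dimensional, $A_k\P\to\P$. Put $g_k=f(A_k\P)$. By Lemma~\ref{lem:saddle}, there is $P_k\in\co\P$ with $g_k=\hat f(A_kP_k)$ and
\[
\E_Q[\ell(g_k(X),Y)]\le\E_{P_k}[\ell(g_k(X),Y)]\qquad\text{for all }Q\in\P.
\]
Along a subsequence, $P_k\to P\in\co\P$ uniformly. By martingale convergence, $A_kP_k\to P$ almost everywhere, and the conditional laws stay in a compact subset of $\C$. Hence $g_k\to g:=\hat f(P)$ almost everywhere, and the losses converge boundedly. Continuity gives $f(\P)=g$.

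In the limit, $P$ maximizes the risk of $g$ over $\co\P$. By \eqref{eq:strict}, every other predictor has strictly larger risk under $P$. So $g$ is the unique minimax predictor.
\end{proof}

\section{Conclusion and open questions}

For regular rules with at least three feature values, the necessary conditions of Bailie and Derr characterize minimax learning. Identifiability is equivalent to elicitability, and the rule determines its loss up to scale and shift. The obstruction to integrating a vector-valued identification function disappears, because shifts in the law of $X$ supply the missing comparisons between predictions.

Our results cover point-valued rules whose predictions at different feature values are unconstrained. Is there a counterpart for set-valued rules, such as classifiers with ties? Which hypothesis classes with shared parameters are rich enough for the conclusion to survive? And can (D) be weakened to the requirement that $f(\P)=\hat f(P)$ for some $P\in\co\P$, as in \cite[Corollary~1]{BD25}?

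\begin{thebibliography}{SSGKS25}

\bibitem[BD25]{BD25} J.~Bailie and R.~Derr. Property elicitation on imprecise probabilities. arXiv:2507.05857, 2025.

\bibitem[Csi91]{Csi91} I.~Csisz\'ar. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{The Annals of Statistics} 19(4):2032--2066, 1991.

\bibitem[Deb60]{Deb60} G.~Debreu. Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press, 1960.

\bibitem[FK15]{FK15} R.~Frongillo and I.~A.~Kash. Vector-valued property elicitation. In \emph{Conference on Learning Theory}, 2015.

\bibitem[FT16]{FT16} F.~Farnia and D.~Tse. A minimax approach to supervised learning. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem[FW24]{FW24} C.~Fr\"ohlich and R.~C.~Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.

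\bibitem[GD04]{GD04} P.~D.~Gr\"unwald and A.~P.~Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{The Annals of Statistics} 32(4):1367--1433, 2004.

\bibitem[Gne11]{Gne11} T.~Gneiting. Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106(494):746--762, 2011.

\bibitem[GS89]{GS89} I.~Gilboa and D.~Schmeidler. Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18(2):141--153, 1989.

\bibitem[GS03]{GS03} I.~Gilboa and D.~Schmeidler. A derivation of expected utility maximization in the context of a game. \emph{Games and Economic Behavior} 44(1), 2003.

\bibitem[HJZ22]{HJZ22} N.~Haghtalab, M.~Jordan and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem[Kec95]{Kec95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

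\bibitem[KSW25]{KSW25} D.~Kuhn, S.~Shafiee and W.~Wiesemann. Distributionally robust optimization. \emph{Acta Numerica} 34:579--804, 2025.

\bibitem[Lam19]{Lam19} N.~S.~Lambert. Elicitation and evaluation of statistical forecasts. Working paper, 2019.

\bibitem[PW91]{PW91} H.~Peters and P.~Wakker. Independence of irrelevant alternatives and revealed group preferences. \emph{Econometrica} 59(6):1787--1801, 1991.

\bibitem[Roc70]{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sav71]{Sav71} L.~J.~Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66(336):783--801, 1971.

\bibitem[SCM25]{SCM25} A.~Singh, S.~L.~Chau and K.~Muandet. Truthful elicitation of imprecise forecasts. arXiv:2503.16395, 2025.

\bibitem[SJ80]{SJ80} J.~E.~Shore and R.~W.~Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \emph{IEEE Transactions on Information Theory} 26(1):26--37, 1980.

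\bibitem[SPWZ14]{SPWZ14} I.~Steinwart, C.~Pasin, R.~Williamson and S.~Zhang. Elicitation and identification of properties. In \emph{Conference on Learning Theory}, pages 482--526, 2014.

\bibitem[SSGKS25]{SSGKS25} M.~J.~Schervish, T.~Seidenfeld, R.~Gong, J.~B.~Kadane and R.~B.~Stern. Elicitation for sets of probabilities and distributions. In \emph{ISIPTA}, PMLR 290:242--251, 2025.

\bibitem[VFN24]{VFN24} R.~Verma, V.~Fischer and E.~Nalisnick. On calibration in multi-distribution learning. arXiv:2412.14142, 2024.

\end{thebibliography}

\end{document}
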